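# When Mixing Mahalanobis Scores Is Safe: A Sharp Confidence Threshold for Ellipsoidal Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Topology-aware conformal prediction on stream networks scores a residual with a convex combination of two precision matrices, one estimated from data and one derived from the network. We ask whether the mixture can be worse than both of its ingredients. For multivariate Student residuals with $\nu>2$ degrees of freedom, the answer is no, in every dimension and for all matrices, if and only if the miscoverage level satisfies
$$\alpha\le\Big(\frac{\nu-2}{\nu+2}\Big)^{\nu/2}.$$
For Gaussian residuals the condition is $\alpha\le e^{-2}$. The reason is that, in exactly this range, the $(1-\alpha)$-quantile of a nonnegative quadratic form is a convex function of its matrix. Valid ellipsoids can then be averaged without recalibration, and the prediction volume has a single local minimum in the mixing weight. The threshold admits 95% confidence for all $\nu\ge2.4$ and 90% confidence for all $\nu\ge3.5$.

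## 1 Introduction

A joint prediction set for the sensors of a river or highway must account for strong dependence between sites. The STACI method of Zhang et al. [1] scores a residual $\varepsilon\in\mathbb R^I$ by $\varepsilon^\top A_\lambda\varepsilon$, where
$$A_\lambda=(1-\lambda)A_0+\lambda A_1.$$
Here $A_0$ is an inverse sample covariance and $A_1$ is the inverse of a tail-up covariance [2], which encodes the flow. Their efficiency theorem identifies the best matrix among all matrices, and their experiments find a wide range of good weights $\lambda$.

The best matrix is rarely on the segment from $A_0$ to $A_1$, and the theory says nothing about that segment. *Is mixing a hedge, or can the mixed score give a larger set than either score alone?*

There are two difficulties. (i) *Quantiles are not subadditive*: the average of two scores can need a larger threshold than both. (ii) *Dimension*: the Gaussian tail probability is easily seen to be convex in the matrix far out in the tail, but that argument requires a confidence level that tends to one as $I$ grows.

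We show that the answer is decided by one explicit constant, which does not depend on the dimension, the network or the true covariance. Our contributions are as follows.

- We determine exactly the levels at which the quantile of a Gaussian or Student quadratic form is convex in its matrix (Theorem 1).
- We prove that at these levels mixing never hurts and the volume is unimodal in $\lambda$. At every other level, mixing can inflate the volume by a factor exponential in $I$ (Theorem 2).
- We transfer the positive result to split conformal calibration with finitely many samples (Corollary 1).

## 2 Related Works

Ellipsoidal conformal sets for multivariate time series were developed in [3]. Graph information enters their shape through the precision matrix in [1] and through the covariance matrix in [4]. General rules for merging valid procedures, such as averaging p-values [5] or voting over sets [6], turn miscoverage $\alpha$ into $2\alpha$. In our setting there is no loss.

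The closest mathematical work compares weighted sums of gamma variables under majorization. Bock et al. [7] found the Schur-convexity threshold for two weights. Our Gaussian counterexample is their boundary case. Bakirov [8] proved that Gaussian quadratic forms have Schur-convex tails beyond twice the mean, and [10, 11] extend this line. Székely and Bakirov [9] found the extremal tails at a fixed mean. Our Lemma 1 uses their method of varying and splitting weights.

Convexity is stronger than Schur-convexity, since it also compares forms whose spectra are not ordered by majorization. Our range also begins much earlier in high dimension: for a flat spectrum, twice the mean corresponds to a level $\alpha$ that is exponentially small in $I$.

In risk theory, value-at-risk is subadditive for *linear* forms of elliptical vectors [12], and asymptotically so for regularly varying risks with tail index above one [13]. The formula for the Hessian of a quantile is from [16]. In optimization, quadratic chance constraints are known to be convex at sufficiently high probability [14]. They can be nonconvex at moderate probability, even when parametrized by a factor of the matrix [15]. To our knowledge, the exact range of convexity in the matrix has not been determined, even for Gaussian vectors.

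## 3 Problem

**Assumption 1 (Residual law).** The residual is $\varepsilon=\Sigma^{1/2}Z/\sqrt{\chi^2_\nu/\nu}$, where $\Sigma\succ0$, $Z$ is standard normal in $\mathbb R^I$ with $I\ge2$, and $\chi^2_\nu$ is independent of $Z$. The value $\nu=\infty$ means $\varepsilon\sim\mathcal N(0,\Sigma)$.

For $A\succeq0$, let $Q(A)$ be the $(1-\alpha)$-quantile of $\varepsilon^\top A\varepsilon$. For $A\succ0$, the calibrated set is $\{e:e^\top Ae\le Q(A)\}$. As in [1], we measure its size by the $I$-th root of its volume, denoted $\mathcal E(A)$. Thus
$$\mathcal E(A)^2=c_I\,\frac{Q(A)}{\det(A)^{1/I}},\tag{1}$$
where $c_I$ depends only on $I$. Define
$$\alpha_\nu=\Big(\frac{\nu-2}{\nu+2}\Big)^{\nu/2}\quad(2<\nu<\infty),\qquad \alpha_\infty=e^{-2},\qquad \alpha_\nu=0\quad(\nu\le2).$$
We assume no relation among $A_0$, $A_1$ and $\Sigma$. In particular, the tail-up model may be misspecified.

## 4 Proposed Framework

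The results of Section 5 justify three operations when $\alpha\le\alpha_\nu$.

**Merging without recalibration.** Given valid ellipsoids $\{e^\top A_ie\le1\}$, average their matrices with any fixed weights. The new ellipsoid is valid. By log-concavity of the determinant, its volume is at most the weighted geometric mean of the original volumes.

**Selecting the weight.** Minimize $\mathcal E(A_\lambda)$ by a one-dimensional local search. There are no spurious local minima.

**Guarding against an uncertain covariance.** Given candidates $\Sigma_1,\dots,\Sigma_r$, for example from several flow scenarios, maximize $\log\det A$ subject to $Q(A)\le1$ under each candidate. This is a convex program. Its solution is valid for every $\Sigma$ in the convex hull of the candidates.

## 5 Theoretical Analysis

All proofs are in Appendix A.

### 5.1 Coverage Validity

**Theorem 1 (Validity).** *Under Assumption 1, the following are equivalent for $\alpha\in(0,1)$:*

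1. *$\alpha\le\alpha_\nu$;*
2. *$Q$ is convex on the positive semidefinite cone;*
3. *the set $\{A\succeq0:\mathbb P(\varepsilon^\top A\varepsilon\le1)\ge1-\alpha\}$ is convex.*

**Remark 1.** The law of $\varepsilon^\top A\varepsilon$ depends only on the eigenvalues of $A\Sigma$. For $\alpha\le\alpha_\nu$, the quantile is therefore also convex in $\Sigma$ when $A$ is fixed. This gives the last claim of Section 4.

### 5.2 Prediction Efficiency

**Theorem 2 (Efficiency).** *Let Assumption 1 hold.*

*(a) Let $\alpha\le\alpha_\nu$, and let $A_0,A_1\succ0$ not be proportional. Put $D_i=\det(A_i)^{1/I}$. For $0<\lambda<1$,*
$$\mathcal E(A_\lambda)^2<\frac{(1-\lambda)D_0\,\mathcal E(A_0)^2+\lambda D_1\,\mathcal E(A_1)^2}{(1-\lambda)D_0+\lambda D_1}.\tag{2}$$
*The function $\lambda\mapsto\mathcal E(A_\lambda)$ has a unique minimizer in $[0,1]$. It is strictly decreasing before that point and strictly increasing after it.*

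*(b) Let $\alpha>\alpha_\nu$. There is $c=c(\alpha,\nu)>0$ such that, for all large $I$ and every $A_1\succ0$, there exist $\Sigma$ and $A_0\succ0$ with*
$$\mathcal E(A_{1/2})\ge(1+c)\max\{\mathcal E(A_0),\mathcal E(A_1)\}.$$

**Remark 2.** Part (b) applies to every tail-up matrix on every large network, so no topology improves the threshold. The loss in volume is a factor $(1+c)^I$.

Now calibrate on $n$ i.i.d. residuals, independent of $A_0$ and $A_1$. The split conformal threshold is the $l$-th largest score, where $l=\lfloor\alpha(n+1)\rfloor\ge1$. Let $\widehat V_\lambda$ be the volume of the resulting set, and put $p_n=\mathbb P(\mathrm{Bin}(n,\alpha_\nu)<l)$.

**Corollary 1 (Finite samples).** *Let $\nu>2$, and let $A_0,A_1\succ0$ not be proportional. For every $p\in[p_n,1)$, the $p$-quantile of $\widehat V_\lambda$ has the unimodal shape in $\lambda$ described in Theorem 2(a). In particular, it never exceeds the larger of its values at $\lambda=0$ and $\lambda=1$.*

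## 6 Examples

We report no simulations. The numbers below come from closed forms.

| $\nu$ | 2.5 | 3 | 4 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| Lowest safe confidence $1-\alpha_\nu$ | 93.6% | 91.1% | 88.9% | 88.0% | 86.8% | 86.5% |

**Two independent sites.** Take standard Gaussian residuals and the scores $\varepsilon_1^2$ and $\varepsilon_2^2$, each with its own exact threshold. At 95% confidence, the averaged score with the same threshold covers 97.9%. At 50% confidence it covers only 36.6%.

**The setting of [1].** With $n=500$ and $\alpha=0.05$, the Chernoff bound gives $p_n<10^{-9}$ for Gaussian residuals and $p_n<10^{-5}$ for $\nu=4$. Corollary 1 then covers essentially the whole distribution of the volume.

## 7 Limitation

Our results concern centered Gaussian or Student residuals. Some tail assumption is necessary, as the case $\nu\le2$ shows. Corollary 1 requires matrices fixed before calibration, so it does not cover the reuse of calibration residuals or the online level updates in [1]. It also does not say that the volume curve from a single calibration sample is unimodal. Finally, we mix precision matrices. Inverting a mixture of covariances, as in [4], is a different operation.

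## 8 Conclusion

Mixing a topological score with a data-driven score is a hedge in every dimension exactly when $\alpha\le\alpha_\nu$. Two questions remain: the threshold for biased residuals, and the threshold for tail-up fields driven by non-Gaussian white noise.

## A Theoretical proofs

### A.1 Proof of Theorem 1

Statements 2 and 3 are equivalent because $Q$ is positively homogeneous and positive away from zero. We must show that $Q$ is convex if and only if $\alpha\le\alpha_\nu$.

For sufficiency, we examine the first level at which the Hessian of the quantile degenerates. At that level, the vanishing of a third derivative gives an exact identity (Lemma 3). A lower bound on the quantile (Lemma 1) and two elementary inequalities (Lemmas 4 and 5) contradict this identity when the level is below $\alpha_\nu$.

**Reduction to eigenvalues.** Let $\nu<\infty$ and $m=\nu/2$. Let $G_0,\dots,G_I$ be independent unit-scale gamma variables with shapes $\theta_0=m$ and $\theta_j=\frac12$ for $j\ge1$. If $\mu_1,\dots,\mu_I$ are the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$, then $\varepsilon^\top A\varepsilon$ has the law of $\nu S/G_0$, where $S=\sum_{j\ge1}\mu_jG_j$. Put
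$$T(\mu,x)=\mathbb P(S>xG_0),\qquad T(\mu,q(\mu))=\alpha.$$
The function $q$ is continuous, symmetric and homogeneous of degree one. If it is convex, it is also Schur-convex. Ky Fan's theorem says that the ordered spectrum of a sum of symmetric matrices is majorized by the sum of the ordered spectra. So $Q$ is convex if and only if $q$ is.

We use the gamma–Dirichlet factorization, as in [1]. Write $G_j=RD_j$ for $j\ge1$, with $R=\sum_{j\ge1}G_j$ independent of $D$. Then
$$T=\mathbb E\,\phi(\mu\cdot D/x),\qquad \phi'(u)\propto u^{m-1}(1+u)^{-m-I/2}.$$
Hence $\phi''(u)$ has the sign of $m-1-(1+I/2)u$.

Call $\delta\in\mathbb R^I$ *tangent* if $\delta\cdot\nabla_\mu T=0$ at $x=q(\mu)$. With $p_0$ the density of $G_0$, define
$$\mathcal B(\delta)=x^{-2}\,\mathbb E\big[\phi''(\mu\cdot D/x)(\delta\cdot D)^2\big]=x^{-2}\,\mathbb E\Big[p_0'(S/x)\Big(\sum_{j\ge1}\delta_jG_j\Big)^2\Big].\tag{3}$$
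For tangent $\delta$, implicit differentiation gives $\nabla^2q[\delta,\delta]=\mathcal B(\delta)/|\partial_xT|$. The tangent space is complementary to $\mu$, and $(\nabla^2q)\mu=0$.

**Necessity.** Take $I=2$, $\mu=(1,1)$ and $\delta=(1,-1)$. Then $\alpha=(1+x)^{-m}$, and $\mathcal B(\delta)$ has the sign of $(m-1)x-2$. This is negative exactly when $\alpha>\alpha_\nu$. In the Gaussian case the same computation applies with $\phi(u)=e^{-1/u}$ and $\alpha=e^{-x}$, and the sign is that of $x-2$. Padding with zeros covers $I>2$.

**Density identities.** From now on $1<m<\infty$. Set $\mu_0=-x$ and $L=\sum_{j\ge0}\mu_jG_j$, so that $T=\mathbb P(L>0)$. For a polynomial $\Psi$ in the $G_j$, let $\langle\Psi\rangle(s)$ be the density of the signed measure $\mathbb E[\Psi;L\in ds]$. Primes denote derivatives in $s$. The argument is $s=0$ unless stated otherwise.

Suppose at least two weights are positive. If a monomial $\Psi$ has degree $r$ in the variables with nonzero weights, then $\mathbb E[\Psi e^{i\omega L}]=O(|\omega|^{-m-1-r})$, locally uniformly in the weights. Since $m>1$, the function $\langle\Psi\rangle$ is $C^{r+1}$. This justifies all differentiations below. In particular, $q$ is $C^2$ on the closed orthant away from the axes. For $j\ge0$ and all $s$,
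$$\partial_{\mu_j}T=\langle G_j\rangle(0),\qquad \partial_{\mu_j}\langle\Psi\rangle=-\langle G_j\Psi\rangle',\tag{4}$$
$$\sum_{j\ge0}\mu_j\langle G_j\Psi\rangle(s)=s\langle\Psi\rangle(s),\tag{5}$$
$$\langle G_j\Psi\rangle+\mu_j\langle G_j\Psi\rangle'=\theta_j\langle\Psi\rangle+\langle G_j\partial_j\Psi\rangle.\tag{6}$$
The last identity is the integration by parts $\mathbb E[G_j\partial_j\Phi]=\mathbb E[(G_j-\theta_j)\Phi]$, applied to $\Psi$ times a test function of $L$.

Write
$$y=-\mathbb EL=mx-\tfrac12\sum_{j\ge1}\mu_j,\qquad \sigma^2=\operatorname{Var}L=mx^2+\tfrac12\sum_{j\ge1}\mu_j^2.$$
We have $\partial_x(y-\sigma)\ge m-\sqrt m>0$. So $y=\sigma$ has a unique root $x_1(\mu)>0$, and $y>\sigma$ exactly when $x>x_1(\mu)$.

**Lemma 1 (One standard deviation).** *If the largest of $\mu_1,\dots,\mu_I$ is positive and is attained at least twice, then $T(\mu,x_1(\mu))\ge\alpha_\nu$.*

*Proof.* By scaling and compactness, a minimizer exists. Discard its zero weights and merge variables of equal weight. This gives $L=\sum_a\mu_aR_a$, where the $R_a$ are gamma with shapes $\Theta_a$, and the $\mu_a$ are distinct and include $-x$. Identities (4)–(6) hold for the merged variables.

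Small changes of the $\mu_a$ preserve the hypothesis, so we are at a local minimum of $T$ subject to $y=\sigma$. The Lagrange condition is
$$\langle R_a\rangle=C\,\Theta_a(\sigma+\mu_a)\quad\text{for all }a,$$
with $C>0$. Equivalently, $\mathcal L=T+C\sigma_*(y-\sigma)$ is stationary, where $\sigma_*$ is the value of $\sigma$ at the minimizer.

For $a\ne b$, apply (6) to $R_aR_b$ in both orders and subtract. This gives $\partial_a\partial_bT=-\langle R_aR_b\rangle'=C\Theta_a\Theta_b$. Since $T$ is homogeneous of degree zero, $\sum_b\mu_b\partial_a\partial_bT=-\partial_aT$. Together with $y=\sigma$, this yields
$$\partial_a^2T=C\,\Theta_a(\Theta_a-1).\tag{7}$$
Put $B=\sum_a\Theta_a\mu_a\delta_a$. The tangent space of the constraint is $\sum_a\Theta_a\delta_a=-B/\sigma$, and on it
$$\nabla^2\mathcal L[\delta,\delta]=2C\Big(B^2/\sigma^2-\sum_a\Theta_a\delta_a^2\Big).$$
By Cauchy–Schwarz this is negative unless $\delta$ is proportional to $(\mu_a)$. With two distinct positive weights, the tangent space would have dimension at least two, contradicting minimality. So all positive weights are equal. Say there are $k$ of them, and put $\Theta=k/2$.

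If $k\ge3$, move these weights in the direction $\delta=(1,\dots,1,-(k-1))$, which preserves the hypothesis. The first derivative vanishes by symmetry. The Dirichlet factorization and (7) give $\nabla^2T[\delta,\delta]=\frac C2|\delta|^2\frac{\Theta-1}{\Theta+1}$. Hence
$$\nabla^2\mathcal L[\delta,\delta]=\frac C2|\delta|^2\Big(\frac{\Theta-1}{\Theta+1}-1\Big)<0,$$
again a contradiction. Thus $k=2$. For the weights $(1,1)$ we find $x_1=2/(m-1)$ and $T=(1+x_1)^{-m}=\alpha_\nu$. ∎

Let $\mathcal D$ be the set of pairs $(\mu,\alpha)$, with $\mu$ in the unit simplex and $0<\alpha<1$, such that $\mathcal B(\delta)\le0$ for some nonzero tangent $\delta$.

**Lemma 2 (Degenerate points).** *The set $\mathcal D$ is relatively closed, $\alpha$ is bounded away from zero on it, and it contains no pair in which $\mu$ is a vertex.*

*Proof.* Since $\phi'$ is bounded and continuous, the tangent spaces vary continuously. Since $p_0'$ is bounded below, Fatou's lemma shows that $\mathcal B$ is lower semicontinuous, with values in $(-\infty,\infty]$. So $\mathcal D$ is closed.

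Next, $\mu\cdot D/q(\mu)\le1/q(e_1)$, and the right side tends to zero with $\alpha$. For small $\alpha$, the factor $\phi''$ in (3) is therefore positive, uniformly in $\mu$.

Finally, let $\mu=e_1$. Put $\xi=\sum_{j\ge2}\delta_jG_j$, $r=m-\frac12$ and $X=(1+1/x)G_1$. Tangency means $\delta_1G_1=-(\mathbb E\xi)X/r$, so $\operatorname{Var}\xi>0$ when $\delta\neq0$. By (3), $\mathcal B(\delta)$ is a positive multiple of
$$\int_0^\infty\Big(m-1-\frac X{1+x}\Big)\Big[(\mathbb E\xi)^2\Big(1-\frac Xr\Big)^2+\operatorname{Var}\xi\Big]X^{r-2}e^{-X}\,dX.$$
For $r\le1$ this is $+\infty$. For $r>1$ it equals
$$\Gamma(r-1)\Big(m-1-\frac{r-1}{1+x}\Big)\Big(\frac{(\mathbb E\xi)^2}r+\operatorname{Var}\xi\Big)>0.\qquad∎$$

Write $\gamma_j=\langle G_j\rangle>0$, so that $\partial_jq=\gamma_j/\gamma_0$.

**Lemma 3 (Identity at a degenerate point).** *Suppose $q$ is convex, $\mu$ has at least two positive entries, and $\nabla^2q(\mu)$ has a null vector not proportional to $\mu$. Then there is a nonzero $(\delta_0,\dots,\delta_I)$ such that, with sums over $j\ge0$,*
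$$\sum\mu_j\gamma_j\delta_j=0,\qquad y+\frac{\sum\mu_j^3\gamma_j}{\sum\mu_j^2\gamma_j}=2\,\frac{\sum\mu_j\gamma_j\delta_j^2}{\sum\gamma_j\delta_j^2}.\tag{8}$$

*Proof.* For $\delta\in\mathbb R^I$, put $\delta_0=-\delta\cdot\nabla q$ and $W_\delta=\sum_{j\ge0}\delta_jG_j$. By (4),
$$\langle W_\delta\rangle=0,\qquad\gamma_0\nabla^2q[\delta,\tilde\delta]=-\langle W_\delta W_{\tilde\delta}\rangle'.$$
Let $\delta$ be the null vector and $W=W_\delta$. Adding $c\mu$ to $\delta$ adds $cL$ to $W$, and so adds $c\gamma_0$ to $\langle G_0W\rangle'$. We may therefore assume $\langle G_0W\rangle'=0$. The null condition then gives $\langle G_jW\rangle'=0$ for every $j$.

By (6), $\langle G_jW\rangle=\delta_j\gamma_j$. Now (5) gives the first part of (8). Put $g=\langle W^2\rangle$ and $g_j=\langle G_jW^2\rangle$. At $s=0$ we have $g=\sum\gamma_j\delta_j^2>0$ and $g'=0$.

The function $\mu\mapsto\nabla^2q(\mu)[\delta,\delta]$ is nonnegative and vanishes at our point. Its derivative in each positive weight is therefore zero. The variation of $\delta_0$ contributes nothing to this derivative, because $\langle G_0W\rangle'=0$. By (4),
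$$g_j''=(\gamma_j/\gamma_0)\,g_0''\qquad\text{whenever }\mu_j\ne0.$$

Identity (6) for $W^2$ states that, for all $s$,
$$g_j+\mu_jg_j'=\theta_jg+2\delta_j\langle G_jW\rangle.\tag{9}$$
Differentiating at zero gives $g_j'=-\mu_jg_j''$ whenever $\mu_j\ne0$. So for these $j$, $g_j'$ is proportional to $\mu_j\gamma_j$. By (5), $\sum\mu_jg_j=0$ and $\sum\mu_jg_j'=g$. Hence
$$g_j'=\frac{\mu_j\gamma_j}{\sum_i\mu_i^2\gamma_i}\,g.$$
Multiply (9) by $\mu_j$, sum over $j$, and divide by $g$. This is the second part of (8). ∎

The next two lemmas are inequalities between numbers. In both, $0<\beta<1$, $0\le\eta<1$, and
$$\mu_1=1+\eta\ \ge\ \mu_2=1-\eta\ \ge\ \mu_3\ge\dots\ge\mu_I\ge0.$$
We put
$$\ell_j=1-\beta+\beta\mu_j,\qquad w_j=\tfrac12\mu_j\ell_j,\qquad v=\sum_{j\ge3}w_j.$$
Note that $w_1+w_2=1+\beta\eta^2$ and $w_1-w_2=(1+\beta)\eta$.

**Lemma 4.** *Let $z>0$, $N=1+\beta+\beta z$, $b=\eta^2/(1-\eta^2)$ and $v<zN$. Let $\rho_1\ge\dots\ge\rho_I>0$ and $H=\frac12\sum_{j\ge1}\mu_j\rho_j$ satisfy*
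$$\rho_j(1-\mu_j)\le1+b\mu_j\rho_j\quad(j\ge3),\qquad \big(1+(1-\beta)b\big)H\ge N+\tfrac\beta2\sum_{j\ge3}\mu_j.\tag{10}$$
*Then $J:=\sum_{j\ge1}w_j\rho_j(z+\mu_j-1)>0$.*

*Proof.* We may assume $z<1$. Put $P=\frac12(\mu_1\rho_1+\mu_2\rho_2)$, so that $\rho_j\le P$ for $j\ge2$. By Chebyshev's sum inequality, the first two terms of $J$ add up to at least
$$P\big[w_1(z+\eta)+w_2(z-\eta)\big]=P(z+\eta^2N).$$
The remaining terms add up to at least $-Pv(1-z)$. Therefore
$$J>P\big[\eta^2N-z\big(\beta(1-z^2)-z\big)\big].$$
Since $N>z$, this proves the lemma when $\beta(1-z^2)-z\le\eta^2$.

Otherwise $z+\beta z^2+\eta^2<\beta$. This forces $z+z^2<1$. Adding $(1-\beta)(z+z^2)<1-\beta$ gives
$$z(1-\beta)+z(1+z)<1-\eta^2.\tag{11}$$
In the bound for the first two terms, write $zP=zH-\frac z2\sum_{j\ge3}\mu_j\rho_j$ and use the second part of (10). Since $\ell_j(z+\mu_j-1)-z=-(1-\mu_j)(\ell_j+\beta z)$, we obtain
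$$J\ge zN+\eta^2NP-z(1-\beta)bH+\tfrac12\sum_{j\ge3}\mu_j\big[\beta z-\rho_j(1-\mu_j)(\ell_j+\beta z)\big].$$
The first part of (10) now gives
$$J\ge zN-v+\eta^2NP-b\Big[z(1-\beta)P+\sum_{j\ge3}w_j\rho_j(z+\mu_j)\Big].$$
The bracket is at most $NP[z(1-\beta)+z(1+z)]$. By (11), $J\ge zN-v>0$. ∎

**Lemma 5.** *Let $\eta>0$. Let $M\in(\mu_2,\mu_1)$ solve $\sum_{j\ge1}w_j/(\mu_j-M)=0$, and let $d\ge1$ solve $v=(d-1)(1+\beta d)$. If $M>1$, then*
$$\sum_{j\ge1}w_j\mu_j\ge(2M-d)\sum_{j\ge1}w_j.$$

*Proof.* Write $M=1+t$, so $0<t<\eta$. The equation for $M$ forces $I\ge3$ and $\mu_3>0$. Put $u=1-\mu_3\ge\eta$ and $\kappa=\sum_{j\ge3}w_j\mu_j$. With $d,\eta,t$ held fixed, define three affine functions of $\beta\in[0,1]$:
$$\Lambda_\beta=(1-\beta)d+\beta(d^2+\eta^2),\qquad\Omega_\beta=(2M-d)\Lambda_\beta-1-(1+2\beta)\eta^2,$$
$$\Delta_\beta=M\,\frac{(1+\beta)\eta^2+t(1+\beta\eta^2)}{\eta^2-t^2}-(d-1)(1+\beta d).$$
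At the given $\beta$ we have $\sum w_j=\Lambda_\beta$, and the claim is $\kappa\ge\Omega_\beta$. The equation for $M$ gives $\Delta_\beta=\sum_{j\ge3}w_j\mu_j/(M-\mu_j)\ge0$. Consequently
$$\kappa\ge(t+u)\Delta_\beta,\qquad\kappa\ge\tfrac12\mu_3^3\ge\tfrac12-\tfrac32u.\tag{12}$$
In each case below we choose a lower bound for $\kappa$ that is affine in $\beta$. It then suffices to compare it with $\Omega_\beta$ at $\beta=0$ and $\beta=1$.

Put $\tau=t/\eta$, $h=(1-\tau)\big(2-d+\eta(1+3\tau)\big)$ and $\psi=d^2(2-d)-1$. Expansion gives
$$(1-\tau)\big[(t+\eta)\Delta_\beta-\Omega_\beta\big]=(1+\eta)^2(1+\beta\eta)-\Lambda_\beta h.\tag{13}$$
At $\beta=0$ the right side is nonnegative for every $d$. Indeed, since $\sqrt{1-\tau}\,(1+3\tau)\le2$,
$$dh\le(1-\tau)\big(1+\tfrac\eta2(1+3\tau)\big)^2\le(1+\eta)^2.$$

*Case 1: $\frac53\le d\le2$.* We use $\kappa\ge(t+\eta)\Delta_\beta$, so it remains to check (13) at $\beta=1$. Here $h\le2-d+\frac43\eta$, and hence
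$$(1+\eta)^3-\Lambda_1h\ge-\psi-\big(\tfrac43d^2-3\big)\eta+\tfrac73\eta^2.$$
Write $d=\frac53+a$ with $0\le a\le\frac13$. Then $-\psi\ge\frac2{27}+\frac53a+3a^2$ and $0<\frac43d^2-3\le\frac34+5a$. Comparing coefficients shows
$$\big(\tfrac34+5a\big)^2\le\tfrac{28}3\big(\tfrac2{27}+\tfrac53a+3a^2\big).$$
The quadratic in $\eta$ is therefore nonnegative.

*Case 2: $d\ge2$.* We use the same lower bound. If $d\ge2+4\eta$, then $h\le0$. Otherwise write $d=2+4\eta(1-a)$ with $0<a\le1$, so that $h\le\frac43\eta a^2$. By Cauchy–Schwarz,
$$a^2d^2\le\big(4+(2-a^2)\eta^2\big)\Big(a^2+\frac{16a^2(1-a)^2}{2-a^2}\Big).$$
The last factor is at most one, because
$$(1+a)(2-a^2)-16a^2(1-a)=\tfrac13(3a-2)^2(5a+1)+\tfrac23(1-a)\ge0.$$
Thus $\Lambda_1h\le\frac43\eta(4+2\eta^2)\le(1+\eta)^3$. The difference in the last step is $\frac13(1-\eta)(5\eta^2-4\eta+3)\ge0$.

*Case 3: $1\le d\le\frac53$.* The definitions give $\Delta_0\ge2-d+t/(\eta^2-t^2)$ and $\Delta_1\ge3-d^2+2t+t/(\eta^2-t^2)$. Therefore
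$$(t+u)\Delta_0\ge\frac t{\eta-t},\qquad(t+u)\Delta_1\ge u(3-d^2)+2t\eta+\frac t{\eta-t}.$$
Also,
$$\Omega_0\le\tfrac{10}3t,\qquad\Omega_1\le\psi+\tfrac{50}9t+2t\eta^2-2\eta^2,\qquad\psi\le\tfrac15\min(1,3-d^2).$$
The bound on $\psi$ follows from $\psi\le\frac5{27}$ and $11d^2-5d^3\le\frac{5324}{675}<8$. Finally, Cauchy–Schwarz gives, for $c>0$,
$$\frac c{\eta-t}+\frac{2\eta^2}t\ge\frac c\eta+2\sqrt{2c}+2\eta.\tag{14}$$

Suppose $u\ge\frac15$. We use $\kappa\ge(t+u)\Delta_\beta$. At $\beta=0$, the comparison follows from (13) and $\Delta_0>0$. At $\beta=1$, we have $u(3-d^2)\ge\psi$ and $2t\eta\ge2t\eta^2$, while (14) with $c=1$ is at least $4\sqrt2>\frac{50}9$.

Suppose $u<\frac15$, so that $t<\eta<\frac15$. We combine the two bounds in (12):
$$\kappa\ge\tfrac15-\tfrac35u+\tfrac35(t+u)\Delta_\beta.$$
At $\beta=0$, the right side is at least $\frac2{25}+3t\ge\frac{10}3t$. At $\beta=1$, it is at least
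$$\tfrac15+\tfrac35u(2-d^2)+\tfrac65t\eta+\frac{3t}{5(\eta-t)}.$$
The first two terms add up to at least $\frac15\min(1,3-d^2)\ge\psi$, and $\frac65t\eta\ge2t\eta^2$. With $c=\frac35$ and $\eta<\frac15$, the right side of (14) exceeds $5.59>\frac{50}9$. This gives the comparison with $\Omega_1$. ∎

**Proof of Theorem 1 (sufficiency).** Suppose $\mathcal D$ contains a pair with $\alpha<\alpha_\nu$. By Lemma 2, we may choose such a pair with the smallest $\alpha$, and its $\mu$ is not a vertex. At lower levels the Hessian of $q$ is positive semidefinite. By continuity, $q$ is convex at level $\alpha$ too. So Lemma 3 applies at $\mu$.

Order and rescale the weights so that $\mu_1=1+\eta$ and $\mu_2=1-\eta$. Let $x=q(\mu)$, and put
$$\beta=\frac1{1+x},\qquad z=y-x-1,\qquad\rho_j=\frac{\gamma_j}{\theta_j\langle1\rangle}.$$
With $N$ as in Lemma 4, these definitions give
$$N=\beta(1+y),\qquad\beta mx=N+\tfrac\beta2\sum_{j\ge3}\mu_j.\tag{15}$$

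*Step 1: the hypotheses of Lemma 4 hold.* Since $q$ is convex and symmetric, its partial derivatives are ordered like the weights. So $\rho_1\ge\dots\ge\rho_I$.

For the same reason $x\ge q(\bar\mu)$, where $\bar\mu=(1,1,\mu_3,\dots,\mu_I)$. Lemma 1 and $\alpha<\alpha_\nu$ give $q(\bar\mu)>x_1(\bar\mu)$. Hence
$$y>0,\qquad y^2>1+\tfrac12\sum_{j\ge3}\mu_j^2+mx^2.$$
Substituting $y=1+z+x$ and using (15) turns the second inequality into $v<zN$. Since $N>0$, we also get $z>0$.

The variable $\mu_1G_1+\mu_2G_2$ has density proportional to $e^{-(1+b)s}I_0(\eta(1+b)s)\mathbf 1_{s\ge0}$, where $I_0$ is the modified Bessel function. Multiplied by $e^{(1+b)s}$, this density is nondecreasing on $\mathbb R$. For $j\notin\{1,2\}$, the function $\langle G_j\rangle$ is a positive mixture of its translates, so $\langle G_j\rangle'\ge-(1+b)\langle G_j\rangle$. Identity (6) with $\Psi=1$ then gives
$$\rho_j\big(1-(1+b)\mu_j\big)\le1\quad(j\ge3),\qquad\rho_0\big(1+(1+b)x\big)\ge1.$$
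By (5), $H=mx\rho_0$. Together with (15), these inequalities are (10).

*Step 2: eliminating the index zero.* By (5), $x\gamma_0=\sum_{j\ge1}\mu_j\gamma_j$. Also $w_j\rho_j$ is proportional to $\mu_j(\mu_j+x)\gamma_j$. So the second part of (8) becomes
$$1+z+E=2\mu_\delta,\qquad E=\frac{\sum_{j\ge1}w_j\rho_j\mu_j}{\sum_{j\ge1}w_j\rho_j},\qquad\mu_\delta=\frac{\sum_{j\ge0}\mu_j\gamma_j\delta_j^2}{\sum_{j\ge0}\gamma_j\delta_j^2}.\tag{16}$$
Lemma 4 says that $z+E>1$, so $\mu_\delta>1$. Since $\mu_\delta\le\mu_1$, we have $\eta>0$.

*Step 3: the contradiction.* Take $M$ and $d$ as in Lemma 5. The inequality $v<zN$ gives $d<1+z$. The formula for $x\gamma_0$ gives
$$\sum_{j\ge0}\frac{\mu_j^2\gamma_j}{\mu_j-M}=\frac M{M+x}\sum_{j\ge1}\frac{\mu_j(\mu_j+x)\gamma_j}{\mu_j-M}\ge0.$$
The sign follows from the equation for $M$ and from $\gamma_1\ge\gamma_j$ for $j\ge1$. By the first part of (8) and Cauchy–Schwarz,
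$$(\mu_1\gamma_1\delta_1)^2\le\sum_{j\ne1}\frac{\mu_j^2\gamma_j}{M-\mu_j}\sum_{j\ne1}(M-\mu_j)\gamma_j\delta_j^2\le\frac{\mu_1^2\gamma_1}{\mu_1-M}\sum_{j\ne1}(M-\mu_j)\gamma_j\delta_j^2.$$
This says that $\mu_\delta\le M$. In particular $M>1$, so Lemma 5 applies.

The $\rho_j$ are ordered like the $\mu_j$, so Chebyshev's sum inequality gives $E\ge\sum w_j\mu_j/\sum w_j$. Therefore
$$1+z+E>d+\frac{\sum w_j\mu_j}{\sum w_j}\ge2M\ge2\mu_\delta,$$
which contradicts (16).

So $q$ is convex for $\alpha<\alpha_\nu$, and by continuity for $\alpha=\alpha_\nu$. As $\nu\to\infty$, we have $\alpha_\nu\to e^{-2}$ and the Student quantiles converge to the Gaussian ones. This proves the Gaussian case for $\alpha<e^{-2}$, and continuity gives $\alpha=e^{-2}$. ∎

### A.2 Proof of Theorem 2

(a) Theorem 1 gives $Q(A_\lambda)\le(1-\lambda)Q(A_0)+\lambda Q(A_1)$. Minkowski's determinant inequality, which is strict for matrices that are not proportional, gives $\det(A_\lambda)^{1/I}>(1-\lambda)D_0+\lambda D_1$. Substituting both into (1) proves (2).

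Now apply (2) to any two distinct points of the segment. Each point between them has a value strictly below the larger of their two values. A continuous function with this property has the stated shape.

(b) By the necessity argument in Appendix A.1, there is $a\in(0,1)$ such that $q(1+a,1-a)<q(1,1)$. Let $r>1$ be the ratio $q(1,1)/q(1+a,1-a)$, and put
$$B_\pm=\operatorname{diag}(1\pm a,\ 1\mp a,\ \zeta,\dots,\zeta),\qquad\zeta>0.$$
Choose $C$ with $C^\top A_1C=B_-$. Set $\Sigma=CC^\top$ and $A_0=C^{-\top}B_+C^{-1}$. Then $\mathcal E(A_0)=\mathcal E(A_1)$ by symmetry, and (1) gives
$$\lim_{\zeta\downarrow0}\frac{\mathcal E(A_{1/2})^2}{\mathcal E(A_1)^2}=r\,(1-a^2)^{1/I}.$$
For all large $I$, the limit exceeds $(1+r)/2$. Taking $\zeta$ small proves the claim. ∎

### A.3 Proof of Corollary 1

Let $V_b(A)$ be the volume of the set calibrated at the exact miscoverage level $b$. It is continuous and strictly decreasing in $b$.

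The score has a continuous law. By the probability integral transform, $\widehat V_\lambda$ has the law of $V_B(A_\lambda)$, where $B$ is the $l$-th smallest of $n$ independent uniform variables. The law of $B$ does not depend on $\lambda$.

The $p$-quantile of $\widehat V_\lambda$ is therefore $V_b(A_\lambda)$, where $\mathbb P(B\ge b)=p$. Since $\mathbb P(B\ge\alpha_\nu)=p_n$, the condition $p\ge p_n$ means $b\le\alpha_\nu$. Theorem 2(a) at level $b$ completes the proof. ∎
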